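\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\Qh}{\widehat{Q}^n}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\YYh}{\widehat{\mathbf{Y}}}
\newcommand{\Rlo}{\underline{\mathsf{R}}_{\mathsf{q},\delta}}
\newcommand{\Rup}{\bar{\mathsf{R}}_{\mathsf{q},\delta}}
\newcommand{\Cq}{\mathsf{C}_{\mathsf{q},\delta}}

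\begin{document}

\title{Short Proofs of the Capacity Bounds for\\
Covert Communication With Mismatched Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Tan bounded the covert mismatch capacity from below and from above
by single-letter expressions. Their setting has binary-input discrete
memoryless channels satisfying the usual absolute continuity assumptions, a
positive decoding metric, and a Kullback--Leibler covertness constraint. This
paper gives short, self-contained proofs of both bounds in that setting, with
the same key rate and the same maximal-error criterion. The lower bound comes
from an i.i.d.\ codebook and one expurgation, which removes the unreliable
codewords together with those of atypical weight. An elementary inequality for
mixtures shows that the expurgation preserves covertness. The upper bound
comes from Somekh-Baruch's coupling argument and Fano's inequality. Pulse
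position modulation, concentration over subcodes, and the method of types are
not needed.
\end{abstract}

\section{Introduction}

A covert transmitter must deliver a message while leaving a warden unsure
whether anything was sent. On typical memoryless channels, this limits the
throughput to the order of $\sqrt n$ nats in $n$ channel uses~\cite{bash}. For
discrete memoryless channels, the optimal constant was found by Wang, Wornell,
and Zheng~\cite{wwz} and by Bloch~\cite{bloch}.

Those results allow the designer to choose the decoder. Zhang and
Tan~\cite{zt} asked what can be achieved when the receiver has to maximize a
prescribed metric. For binary-input channels and positive metrics, under
assumptions (A1)--(A3) of Section~\ref{sec:model}, their main result is a pair
of single-letter bounds $\Rlo\le\Cq\le\Rup$ on the resulting \emph{covert
mismatch capacity}. Both proofs are long, and both import technical lemmas
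from other papers.

We reprove this result under the same hypotheses. Apart from Taylor's formula
and basic properties of information measures, we use only the inequalities of
Markov, Chebyshev, Jensen, and Fano. The paper contains the following.
\begin{itemize}
\item A new proof of the lower bound (Theorem~\ref{thm:lower}), including the
key rate and the guarantee for every message and every key.
\item A short proof of the upper bound (Theorem~\ref{thm:upper}). It also
applies to the average probability of error.
\item Brief derivations of the two exact capacity formulas in~\cite{zt}, for
binary outputs and for the erasures-only metric (Theorems~\ref{thm:binary}
and~\ref{thm:eo}).
\end{itemize}
All four theorems are due to Zhang and Tan. Our contribution is to simplify
their proofs, and we do not narrow the gap between the two bounds.

\subsection{Technical challenges and solutions}

The lower bound presents two difficulties.
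\begin{itemize}
\item In an i.i.d.\ codebook, a wrong codeword may beat the transmitted one
merely because its weight is unusual. Zhang and Tan fix the weight by pulse
position modulation (PPM). They then need blockwise estimates for the decoder,
and separate results from~\cite{tb,ztid} on the PPM output distribution. We
keep the i.i.d.\ codebook and delete the codewords of unusual weight
afterwards. The remaining weights are so close that we may subtract a constant
from the per-letter score, and a one-line moment calculation then bounds the
error.

\item Deleting codewords changes the distribution seen by the warden.
In~\cite{zt} this is handled by a lemma of Tahmasbi and
Bloch~\cite[Lemma~4]{tb}, which uses McDiarmid's inequality to control all
large subcodes of a random code at once. We observe that randomness is
unnecessary here. In \emph{any} code of bounded divergence, deleting a
vanishing fraction of the codewords raises the divergence by $o(1)$ at most
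(Lemma~\ref{lem:mix}). This one fact pays for removing both the unreliable
codewords and those of unusual weight.
\end{itemize}

For the upper bound, Zhang and Tan extract a constant composition subcode,
approximate an auxiliary channel by conditional types, and strengthen a
counting theorem from~\cite{kg}. We instead generate the true output and the
auxiliary output jointly. Whenever the decoder succeeds on the first, it
succeeds on the second, so the ordinary converse for the auxiliary channel
applies to the whole code.

\subsection{Related works}

We know of no proof of the two bounds other than the one in~\cite{zt}. Our
ingredients have the following sources.

The sparse i.i.d.\ ensemble is Bloch's~\cite{bloch}, and the
calculation~\eqref{eq:moment} is a mismatched analogue of the one behind his
Lemma~3. Improving on i.i.d.\ mismatched rates by nearly fixing the
composition or cost of the codewords goes back to Hui~\cite{hui}; see
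also~\cite{glt,smg}. The estimate in Subsection~\ref{sec:covert} is the
standard soft-covering argument~\cite{hayashi,hk,hm}, whose R\'enyi form has
been applied to covert communication in, e.g.,~\cite{blb}.
Lemma~\ref{lem:mix} is the well-known almost concavity of the divergence in
its first argument. There are other ways of passing from an average error to a
small error for each key: one can rearrange codewords among the
keys~\cite{zbbj} or, as Qi and Koch do for fading channels, modify the key
distribution~\cite{qk}. Here the key must stay uniform, and each individual
message must be protected.

The auxiliary channels in the upper bound were introduced by Asadi Kangarshahi
and Guill\'en i F\`abregas~\cite{kg}. The coupling argument is
Somekh-Baruch's~\cite[Theorem~1]{sb}, who used it to simplify and improve
their non-covert bound. The bound on the average weight is
from~\cite{wwz,bloch}. Our converse only combines these two known arguments.
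Everything we use from these works is proved below.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and proves two lemmas.
Section~\ref{sec:model} describes the model, and Section~\ref{sec:results}
states the theorems. The two bounds are proved in Sections~\ref{sec:lower}
and~\ref{sec:upper}, and the exact formulas in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, $H_b$ is the binary entropy function, and $\wt(\x)$ is
the number of ones in a binary vector $\x$. We write $\DD(P\|Q)$ for the
Kullback--Leibler (KL) divergence, $P\ll Q$ for absolute continuity, and
$\chi_2(P\|Q)\triangleq\sum_z (P(z)-Q(z))^2/Q(z)$. Constants in $O(\cdot)$ may
depend on any fixed parameter, but not on the blocklength $n$.

\subsection{Preliminaries on the KL divergence}

Let $Q_0$ and $Q_1$ be distributions on a finite set, with $Q_0$ positive
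everywhere. Put $r\triangleq Q_1/Q_0$ and
$Q_\mu\triangleq(1-\mu)Q_0+\mu Q_1=Q_0\cdot(1+\mu(r-1))$ for $\mu\in[0,1]$.
Since $(1+u)\log(1+u)=u+u^2/2+O(|u|^3)$ and $\EE_{Q_0}[r]=1$, we have
\begin{equation}
\DD(Q_\mu\|Q_0)=\tfrac12\mu^2\chi_2(Q_1\|Q_0)+O(\mu^3)
\qquad\text{as }\mu\to0. \label{eq:taylor}
\end{equation}

\begin{lemma}\label{lem:weight}
Let $\X\in\{0,1\}^n$ be random with $\EE[\wt(\X)]=n\mu$. Given $\X$, let
$Z_i\sim Q_{X_i}$ independently. Then the distribution $Q$ of $\Z$ satisfies
$\DD(Q\|Q_0^{\otimes n})\ge n\DD(Q_\mu\|Q_0)$.
\end{lemma}
\begin{proof}
The $n$ marginals of $Q$ average to $Q_\mu$, so
\[
\DD(Q\|Q_0^{\otimes n})
=\DD(Q\|Q_\mu^{\otimes n})+\sum_{i=1}^n\EE\log\frac{Q_\mu(Z_i)}{Q_0(Z_i)}
=\DD(Q\|Q_\mu^{\otimes n})+n\DD(Q_\mu\|Q_0). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mix}
Let $Q',Q'',S$ be distributions on a finite set, and let $Q=pQ'+(1-p)Q''$ with
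$0<p\le1$ and $Q\ll S$. Then $p\,\DD(Q'\|S)\le\DD(Q\|S)+H_b(p)$.
\end{lemma}
\begin{proof}
We may assume $p<1$. From $Q\ge pQ'$ and $Q\ge(1-p)Q''$ we get
\[
\DD(Q\|S)=p\,\EE_{Q'}\Big[\log\frac QS\Big]+(1-p)\,\EE_{Q''}\Big[\log\frac QS\Big]
\ge p\,\DD(Q'\|S)+(1-p)\,\DD(Q''\|S)-H_b(p),
\]
and $\DD(Q''\|S)\ge0$.
\end{proof}

\section{Problem setting}\label{sec:model}

\subsection{Model}

The model is that of~\cite{zt}. The input alphabet is $\mathcal X=\{0,1\}$,
and an idle sender transmits zeros. The receiver and the warden observe the
input through memoryless channels $W_{Y|X}$ and $W_{Z|X}$, with finite output
alphabets $\mathcal Y$ and $\mathcal Z$. Write $P_x\triangleq W_{Y|X=x}$ and
$Q_x\triangleq W_{Z|X=x}$. We assume throughout that
\[
\text{(A1) } Q_0\ne Q_1,\qquad
\text{(A2) } Q_1\ll Q_0,\qquad
\text{(A3) } P_1\ll P_0 .
\]
By (A2), we may discard unused symbols and take $Q_0$ positive on
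$\mathcal Z$.

\subsection{Code and mismatched decoder}

A code $\C$ assigns a codeword $\x(m,k)\in\{0,1\}^n$ to each message $m\in\M$
and key $k\in\K$. The message $M$ and the key $K$ are uniform and independent.
The receiver knows $K$, and the warden does not. A metric
$\q:\mathcal X\times\mathcal Y\to(0,\infty)$ is given, and
$\q^n(\x,\y)\triangleq\prod_{i=1}^n\q(x_i,y_i)$. On input $(\y,k)$, the decoder
returns the $m$ that maximizes $\q^n(\x(m,k),\y)$. Ties count as errors.

\subsection{Reliability and covertness criteria}

With $\Y$ the receiver's output when $\x(m,k)$ is sent, let
\[
P_{\rm err}(m,k)\triangleq
\PP\big(\exists\,m'\ne m:\ \q^n(\x(m',k),\Y)\ge\q^n(\x(m,k),\Y)\big),
\qquad
P_{\rm err}^{\max}(\C)\triangleq\max_{m,k}P_{\rm err}(m,k).
\]
When the code is in use, the warden's observation has distribution
\[
\Qh_\C\triangleq\frac1{|\M||\K|}\sum_{m,k}W_{Z|X}^{\otimes n}(\,\cdot\,|\x(m,k)).
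\]
Covertness is measured by $\Delta(\C)\triangleq\DD(\Qh_\C\|Q_0^{\otimes n})$.

\subsection{Covert mismatch capacity}

\begin{definition}\label{def:rate}
Fix $\delta>0$. A pair $(R,R_K)$ is \emph{achievable} if some sequence of
codes, with blocklengths $n\to\infty$, satisfies
\[
\liminf\frac{\log|\M|}{\sqrt n}\ge R,\qquad
\limsup\frac{\log|\K|}{\sqrt n}\le R_K,\qquad
\lim\Delta(\C)\le\delta,\qquad
\lim P_{\rm err}^{\max}(\C)=0 .
\]
The \emph{covert mismatch capacity} $\Cq$ is the supremum of the message rates
$R$ of achievable pairs.
\end{definition}

\section{Main results}\label{sec:results}

Each theorem below assumes the model of Section~\ref{sec:model}, including
(A1)--(A3), the positivity of $\q$, and $\delta>0$. Define
\[
t_\delta\triangleq\sqrt{\frac{2\delta}{\chi_2(Q_1\|Q_0)}},\qquad
L(y)\triangleq\log\frac{\q(1,y)}{\q(0,y)},\qquad
J(s)\triangleq s\,\EE_{P_1}[L]-\log\EE_{P_0}\big[e^{sL}\big].
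\]

\subsection{Lower bound}

\begin{theorem}[Lower bound {\cite[Theorem 1]{zt}}]\label{thm:lower}
Let $\Rlo\triangleq t_\delta\sup_{s\ge0}J(s)$. Then $(\Rlo,R_K)$ is achievable
whenever
\[
R_K\ge\max\big\{0,\ t_\delta\DD(Q_1\|Q_0)-\Rlo\big\}.
\]
In particular, $\Cq\ge\Rlo$.
\end{theorem}

Note that $0\le\Rlo<\infty$. Indeed $J(0)=0$, and Jensen's inequality gives
$\log\EE_{P_0}[e^{sL}]\ge\log\EE_{P_1}[e^{sL}P_0/P_1]
\ge s\,\EE_{P_1}[L]-\DD(P_1\|P_0)$.

\subsection{Upper bound}

\begin{definition}[\cite{kg,zt}]\label{def:max}
A channel $P_{Y\Yh|X}$ from $\mathcal X$ to $\mathcal Y\times\mathcal Y$ is
\emph{maximal} if $P_{Y\Yh|X}(y,\hat y|x)>0$ implies
\begin{equation}
\frac{\q(x,\hat y)}{\q(x,y)}\ge\frac{\q(x',\hat y)}{\q(x',y)}
\qquad\text{for all }x'\in\mathcal X. \label{eq:max}
\end{equation}
Equivalently, $L(\Yh)\ge L(Y)$ when $X=1$, and $L(\Yh)\le L(Y)$ when $X=0$,
with probability one.
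\end{definition}

\begin{theorem}[Upper bound {\cite[Theorem 2]{zt}}]\label{thm:upper}
We have
\[
\Cq\le\Rup\triangleq t_\delta\min\DD\big(P_{\Yh|X=1}\,\big\|\,P_{\Yh|X=0}\big),
\]
where the minimum is over all maximal $P_{Y\Yh|X}$ with $P_{Y|X}=W_{Y|X}$.
\end{theorem}

The minimum exists by compactness and lower semicontinuity. The choice $\Yh=Y$
shows that $\Rup\le t_\delta\DD(P_1\|P_0)<\infty$.

\subsection{Binary-input binary-output channels}

\begin{theorem}[{\cite[Theorem 3]{zt}}]\label{thm:binary}
Let $\mathcal Y=\{0,1\}$, labeled so that $P_1(1)\ge P_0(1)$. Then
$\Rlo=\Cq=\Rup$. The common value is $t_\delta\DD(P_1\|P_0)$ if
$\q(0,0)\q(1,1)>\q(0,1)\q(1,0)$, and zero otherwise.
\end{theorem}

\subsection{Covert communication with zero undetected error}

Fix $\xi\in(0,1)$. The \emph{erasures-only} metric has $\q(x,y)=1$ if
$W_{Y|X}(y|x)>0$, and $\q(x,y)=\xi$ otherwise. With this metric the decoder
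may declare a tie, but it never returns a wrong message~\cite{cn}.

\begin{theorem}[{\cite[Theorem 4]{zt}}]\label{thm:eo}
Let $\mathcal D\triangleq\{y:P_0(y)>0=P_1(y)\}$. For the erasures-only metric,
$\Rlo=\Cq=\Rup=-t_\delta\log P_0(\mathcal Y\setminus\mathcal D)$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:lower} (Lower Bound)}\label{sec:lower}

We first treat rates with some slack. Fix $s>0$, $R>0$, and $R_K\ge0$ such that
\begin{equation}
R<t_\delta J(s)\qquad\text{and}\qquad R+R_K>t_\delta\DD(Q_1\|Q_0).
\label{eq:rates}
\end{equation}
Let $n$ be large, and set $\mu\triangleq t_\delta/\sqrt n$,
$|\M|=\lceil e^{R\sqrt n}\rceil$, and $|\K|=\lceil e^{R_K\sqrt n}\rceil$. Draw
all symbols of all codewords of $\C$ independently from
$\mathrm{Bernoulli}(\mu)$. Below, $\X$ and $\X'$ are two independent
codewords, and $\Y$ and $\Z$ are the channel outputs when $\X$ is sent.

Call $\x$ \emph{regular} if $|\wt(\x)-t_\delta\sqrt n|\le n^{1/3}$. For each
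realization of $\C$, define $\phi(m,k)$ as follows. If $\x(m,k)$ is not
regular, then $\phi(m,k)=1$. Otherwise, $\phi(m,k)$ is the probability, when
$\x(m,k)$ is sent, that some \emph{regular} $\x(m',k)$ with $m'\ne m$ has a
metric at least as large. Let $\bar\phi$ be the average of $\phi(m,k)$ over
$\M\times\K$.

\underline{Proof Sketch}: We show that $\EE[\bar\phi]\to0$ and that
$\EE[\Delta(\C)]\le\delta+o(1)$. We then delete the few codewords with large
$\phi$, and apply Lemma~\ref{lem:mix} to what is left.

\subsection{Analysis of the average probability of error}

Put $c\triangleq\log\EE_{P_0}[e^{sL}]$ and $g\triangleq sL-c$, so that
$\EE_{P_0}[e^g]=1$ and $\EE_{P_1}[g]=J(s)$. Consider the score
\[
G(\x,\y)\triangleq\sum_{i=1}^n x_i\,g(y_i)
=s\log\frac{\q^n(\x,\y)}{\q^n(\mathbf 0,\y)}-c\,\wt(\x).
\]
If $\x$ and $\x'$ are regular and $\q^n(\x',\y)\ge\q^n(\x,\y)$, then
$G(\x',\y)\ge G(\x,\y)-2|c|n^{1/3}$. Fix $\theta$ with
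$R<\theta<t_\delta J(s)$. The union bound gives
\begin{equation}
\EE[\bar\phi]\le\PP(\X\text{ is not regular})
+\PP\big(G(\X,\Y)\le\theta\sqrt n\big)
+|\M|\,\PP\big(G(\X',\Y)\ge\theta\sqrt n-2|c|n^{1/3}\big).
\label{eq:union}
\end{equation}
Each of $\wt(\X)$ and $G(\X,\Y)$ is a sum of $n$ i.i.d.\ bounded terms that
are nonzero with probability at most $\mu$, and so has variance $O(\sqrt n)$.
Their means are $t_\delta\sqrt n$ and $t_\delta J(s)\sqrt n$. The first two
terms of~\eqref{eq:union} therefore vanish by Chebyshev's inequality.

For the third term, $\Y$ is i.i.d.\ with distribution $(1-\mu)P_0+\mu P_1$ and
is independent of $\X'$. Hence
\begin{equation}
\EE\big[e^{G(\X',\Y)}\big]
=\Big(1-\mu+\mu\big(1-\mu+\mu\,\EE_{P_1}[e^g]\big)\Big)^n
=\Big(1+\mu^2\big(\EE_{P_1}[e^g]-1\big)\Big)^n=O(1),
\label{eq:moment}
\end{equation}
because $n\mu^2=t_\delta^2$. By Markov's inequality, the third term is at most
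$\exp\{(R-\theta)\sqrt n+O(n^{1/3})\}$. Thus $\EE[\bar\phi]\to0$.

\subsection{Analysis of covertness}\label{sec:covert}

Let $N\triangleq|\M||\K|$. By symmetry,
$\EE[\Delta(\C)]=\EE\log\big(\Qh_\C(\Z)/Q_0^{\otimes n}(\Z)\big)$, where $\Z$
is the output for the first codeword $\X$. The other codewords are independent
of $(\X,\Z)$, so
\[
\EE\big[\Qh_\C(\Z)\,\big|\,\X,\Z\big]
\le Q_\mu^{\otimes n}(\Z)\Big(1+\frac UN\Big),
\qquad\text{where }
U\triangleq\frac{W_{Z|X}^{\otimes n}(\Z|\X)}{Q_\mu^{\otimes n}(\Z)} .
\]
For $0<\rho\le1$ and $u\ge0$ we have
$\rho\log(1+u)\le\log(1+u^\rho)\le u^\rho$. Since $\Z\sim Q_\mu^{\otimes n}$,
Jensen's inequality now yields
\begin{equation}
\EE[\Delta(\C)]\le n\DD(Q_\mu\|Q_0)+\EE\log\Big(1+\frac UN\Big)
\le n\DD(Q_\mu\|Q_0)+\frac{\EE[U^\rho]}{\rho N^\rho}.
\label{eq:soft}
\end{equation}
The first term tends to $\delta$ by~\eqref{eq:taylor}. For the second, recall
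that $r=Q_1/Q_0$ and let $a(\rho)\triangleq\EE_{Q_0}[r^{1+\rho}]-1$. Expanding
in $\mu$ and using $\EE_{Q_0}[r]=1$, we find
\[
\EE[U^\rho]
=\bigg(\EE_{Q_0}\bigg[\frac{1-\mu+\mu r^{1+\rho}}{(1-\mu+\mu r)^\rho}\bigg]\bigg)^{n}
=\big(1+\mu a(\rho)+O(\mu^2)\big)^n
\le\exp\big\{t_\delta a(\rho)\sqrt n+O(1)\big\}.
\]
As $\rho\downarrow0$, the ratio $a(\rho)/\rho$ tends to
$\EE_{Q_0}[r\log r]=\DD(Q_1\|Q_0)$. By~\eqref{eq:rates}, we can therefore fix
$\rho$ with $t_\delta a(\rho)<\rho(R+R_K)$. Since $N\ge e^{(R+R_K)\sqrt n}$,
the second term of~\eqref{eq:soft} vanishes, and
$\EE[\Delta(\C)]\le\delta+o(1)$.

\subsection{Analysis of the expurgated code}

Choose $\eta=\eta_n\in(0,1)$ with $\eta\to0$ and $\EE[\bar\phi]\le\eta^4$. We
apply Markov's inequality three times.
\begin{enumerate}
\item \emph{Codebooks.} The event $\{\bar\phi\le\eta^3\}$ has probability at
least $1-\eta$. As $\Delta\ge0$, it contains a realization with
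$\Delta(\C)\le\EE[\Delta]/(1-\eta)\le\delta+o(1)$. Fix this $\C$.
\item \emph{Keys.} At least $(1-\eta)|\K|$ keys satisfy
$|\M|^{-1}\sum_m\phi(m,k)\le\eta^2$. Keep only these keys.
\item \emph{Messages.} For each kept key, at least $(1-\eta)|\M|$ messages
satisfy $\phi(m,k)\le\eta$. Keep exactly $\lceil(1-\eta)|\M|\rceil$ of them,
and relabel them by a common message set.
\end{enumerate}
Call the resulting code $\widetilde\C$. Its message and key rates tend to $R$
and $R_K$. Every kept codeword has $\phi\le\eta<1$ and so is regular. In
particular, all its competitors in $\widetilde\C$ were counted in the
definition of $\phi$, whence $P_{\rm err}^{\max}(\widetilde\C)\le\eta\to0$.

The code $\widetilde\C$ retains a fraction $p\ge(1-\eta)^2$ of the
message--key pairs. Thus $\Qh_\C$ is a mixture in which $\Qh_{\widetilde\C}$
has weight $p\to1$, and Lemma~\ref{lem:mix} gives
\[
\Delta(\widetilde\C)\le\frac{\Delta(\C)+H_b(p)}{p}\le\delta+o(1).
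\]
Since all kept codewords are regular, Lemma~\ref{lem:weight}
and~\eqref{eq:taylor} also give $\Delta(\widetilde\C)\ge\delta-o(1)$. So
$\Delta(\widetilde\C)\to\delta$, and every pair satisfying~\eqref{eq:rates} is
achievable.

It remains to remove the slack. Let $R_K$ be as in the theorem. If $\Rlo=0$,
the code consisting of one all-zero codeword suffices. Otherwise, for each
large integer $j$, the pair $(\Rlo-1/j,\,R_K+2/j)$ satisfies~\eqref{eq:rates}
for some $s>0$. Choose increasing $n_j$ such that, for $n\ge n_j$, the two
rates, the divergence, and the maximal error of the $j$th construction are all
within $1/j$ of their limits. Using the $j$th construction for
$n_j\le n<n_{j+1}$ achieves $(\Rlo,R_K)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:upper} (Upper Bound)}\label{sec:upper}

Fix a maximal $P_{Y\Yh|X}$ that attains the minimum in the theorem. Write
$V\triangleq P_{\Yh|X}$, $V_x\triangleq P_{\Yh|X=x}$, and
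$d\triangleq\DD(V_1\|V_0)<\infty$. Consider any sequence of codes with
$\limsup\Delta(\C)\le\delta$ whose error probability $\varepsilon_n$, averaged
over messages and keys, tends to zero. Let $\X\triangleq\x(M,K)$.

We first bound the average weight. Define $\mu_n$ by $\EE[\wt(\X)]=n\mu_n$.
Lemma~\ref{lem:weight} gives $n\DD(Q_{\mu_n}\|Q_0)\le\delta+o(1)$. The function
$\mu\mapsto\DD(Q_\mu\|Q_0)$ is continuous on $[0,1]$, and by (A1) it vanishes
only at zero. Hence $\mu_n\to0$, and~\eqref{eq:taylor} gives
\begin{equation}
\EE[\wt(\X)]\le(t_\delta+o(1))\sqrt n. \label{eq:weight}
\end{equation}

Next, following~\cite{sb}, send $\X$ through the memoryless channel
$P_{Y\Yh|X}$ to obtain $(\Y,\YYh)$. The first output has the distribution of
the true channel output. Multiplying~\eqref{eq:max} over the $n$ positions and
rearranging shows that, with probability one,
\begin{equation}
\frac{\q^n(\X,\YYh)}{\q^n(\x',\YYh)}\ge\frac{\q^n(\X,\Y)}{\q^n(\x',\Y)}
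\qquad\text{for all }\x'\in\{0,1\}^n. \label{eq:couple}
\end{equation}
So if $\X$ strictly beats every competitor on $\Y$, it does so on $\YYh$ too.
The same decoder therefore recovers $M$ from $(\YYh,K)$ with error probability
at most $\varepsilon_n$.

Finally, by Fano's inequality,
\[
(1-\varepsilon_n)\log|\M|-\log2\le I(M;\YYh\,|\,K)
\le\frac1{|\M||\K|}\sum_{m,k}
\DD\big(V^{\otimes n}(\,\cdot\,|\x(m,k))\,\big\|\,V_0^{\otimes n}\big)
=d\,\EE[\wt(\X)].
\]
The second inequality is the bound $I(A;B)\le\sum_aP_A(a)\DD(P_{B|A=a}\|S)$,
valid for every distribution $S$, applied for each key. Together
with~\eqref{eq:weight}, this gives
$\limsup\log|\M|/\sqrt n\le t_\delta d=\Rup$. \hfill$\square$

\begin{remark}
The argument in~\cite{zt} also shows that the maximal error of covert codes
tends to one at rates above $\Rup$. This is not part of
Theorem~\ref{thm:upper}, but it follows from~\eqref{eq:weight}
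and~\eqref{eq:couple} as well. Suppose that $\limsup\Delta(\C)\le\delta$ and
that $P_{\rm err}^{\max}(\C)\le1-\varepsilon$ along a subsequence, with
$\varepsilon>0$ fixed. Fix $\gamma>0$ and let
$w\triangleq(1+\gamma)t_\delta\sqrt n$. By~\eqref{eq:weight} and Markov's
inequality, there is a constant $\beta>0$ such that, for large $n$, some key
has at least $\beta|\M|$ codewords of weight at most $w$. When such an $\x$ is
sent, $\log\big(V^{\otimes n}(\YYh|\x)/V_0^{\otimes n}(\YYh)\big)$ has mean at
most $wd$ and variance $O(\sqrt n)$. It therefore exceeds $wd+n^{1/3}$ with
probability $o(1)$, uniformly in $\x$. By~\eqref{eq:couple}, $\YYh$ lies in the
decoding region of $\x$ with probability at least $\varepsilon$. For large
$n$, this region thus has $V_0^{\otimes n}$-probability at least
$(\varepsilon/2)e^{-wd-n^{1/3}}$. The regions are disjoint, so
$\log|\M|\le wd+n^{1/3}+O(1)$. Letting $\gamma\downarrow0$ bounds the rate
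along the subsequence by $\Rup$.
\end{remark}

\appendices

\section{Proof of Theorem~\ref{thm:binary}}

We know that $0\le\Rlo\le\Cq\le\Rup\le t_\delta\DD(P_1\|P_0)$. Write
$\alpha\triangleq P_1(1)$ and $\beta\triangleq P_0(1)$. If $\alpha=\beta$, all
these quantities are zero. So assume $\alpha>\beta$, in which case $\beta>0$ by
(A3). The condition on $\q$ in the theorem says that $L(1)>L(0)$.

Suppose that it holds. Then $u\triangleq s(L(1)-L(0))$ ranges over
$[0,\infty)$, and $J(s)=\alpha u-\log(1-\beta+\beta e^u)$. This equals
$\DD(P_1\|P_0)$ at $u=\log\frac{\alpha(1-\beta)}{\beta(1-\alpha)}>0$, or in the
limit $u\to\infty$ if $\alpha=1$. Hence $\Rlo=t_\delta\DD(P_1\|P_0)$.

Suppose instead that $L(1)\le L(0)$. Let $\Yh=Y$, except that when $X=1$ an
output $1$ is changed to $0$ with probability $1-\beta/\alpha$. This channel
is maximal, and $\Yh\sim P_0$ under both inputs. Hence $\Rup=0$.
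\hfill$\square$

\section{Proof of Theorem~\ref{thm:eo}}

By (A3), $L=\log\xi$ on $\mathcal D$ and $L=0$ elsewhere. Thus
$J(s)=-\log\big(P_0(\mathcal Y\setminus\mathcal D)+\xi^sP_0(\mathcal D)\big)$,
and letting $s\to\infty$ gives
$\Rlo\ge-t_\delta\log P_0(\mathcal Y\setminus\mathcal D)$.

For the other direction we merge outputs, as in~\cite{zt}. Fix
$y^*\notin\mathcal D$, and let $\Yh=y^*$ if $Y\notin\mathcal D$ and $\Yh=Y$
otherwise. This channel is maximal because $L(\Yh)=L(Y)$. The event
$\{\Yh=y^*\}$ has probability one under $X=1$, and probability
$P_0(\mathcal Y\setminus\mathcal D)$ under $X=0$. Hence
$\Rup\le-t_\delta\log P_0(\mathcal Y\setminus\mathcal D)$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{bash} B.~A. Bash, D.~Goeckel, and D.~Towsley, ``Limits of reliable
communication with low probability of detection on AWGN channels,''
\emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~9, 2013.

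\bibitem{wwz} L.~Wang, G.~W. Wornell, and L.~Zheng, ``Fundamental limits of
communication with low probability of detection,'' \emph{IEEE Trans. Inf.
Theory}, vol.~62, no.~6, 2016.

\bibitem{bloch} M.~R. Bloch, ``Covert communication over noisy channels: A
resolvability perspective,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~5,
2016; arXiv:1503.08778.

\bibitem{zt} Q.~Zhang and V.~Y.~F. Tan, ``Covert communication with mismatched
decoders,'' arXiv:2111.05665, 2021.

\bibitem{tb} M.~Tahmasbi and M.~R. Bloch, ``First- and second-order
asymptotics in covert communication,'' \emph{IEEE Trans. Inf. Theory},
vol.~65, no.~4, 2019; arXiv:1703.01362.

\bibitem{ztid} Q.~Zhang and V.~Y.~F. Tan, ``Covert identification over
binary-input discrete memoryless channels,'' arXiv:2007.13333, 2020.

\bibitem{kg} E.~Asadi Kangarshahi and A.~Guill\'en i F\`abregas, ``A
single-letter upper bound to the mismatch capacity,'' \emph{IEEE Trans. Inf.
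Theory}, vol.~67, no.~4, 2021; arXiv:2004.01785.

\bibitem{hui} J.~Y.~N. Hui, ``Fundamental issues of multiple accessing,''
Ph.D. dissertation, MIT, 1983.

\bibitem{glt} A.~Ganti, A.~Lapidoth, and \.I.~E. Telatar, ``Mismatched decoding
revisited: General alphabets, channels with memory, and the wide-band limit,''
\emph{IEEE Trans. Inf. Theory}, vol.~46, no.~7, 2000.

\bibitem{smg} J.~Scarlett, A.~Martinez, and A.~Guill\'en i F\`abregas,
``Mismatched decoding: Error exponents, second-order rates and saddlepoint
approximations,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, 2014.

\bibitem{hayashi} M.~Hayashi, ``General nonasymptotic and asymptotic formulas
in channel resolvability and identification capacity and their application to
the wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.

\bibitem{hk} J.~Hou and G.~Kramer, ``Informational divergence approximations
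to product distributions,'' in \emph{Proc. Canadian Workshop Inf. Theory},
2013.

\bibitem{hm} M.~Hayashi and R.~Matsumoto, ``Secure multiplex coding with
dependent and non-uniform multiple messages,'' \emph{IEEE Trans. Inf. Theory},
vol.~62, no.~5, 2016.

\bibitem{blb} C.~Bouette, L.~Luzzi, and M.~Bloch, ``Covert capacity of AWGN
channels under average error probability,'' arXiv:2506.14483, 2025.

\bibitem{zbbj} Q.~Zhang, M.~R. Bloch, M.~Bakshi, and S.~Jaggi, ``Undetectable
radios: Covert communication under spectral mask constraints,''
arXiv:2001.01201, 2020.

\bibitem{qk} C.~Qi and T.~Koch, ``The covert capacity of noncoherent
Rayleigh-fading channels under forward and reverse relative entropy
constraints,'' arXiv:2612.42295.

\bibitem{sb} A.~Somekh-Baruch, ``A single-letter upper bound on the mismatch
capacity via multicast transmission,'' arXiv:2007.14322, 2020.

\bibitem{cn} I.~Csisz\'ar and P.~Narayan, ``Channel capacity for a given
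decoding metric,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, 1995.

\end{thebibliography}

\end{document}
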